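\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\MWL}{\textsc{Max-Weight-$L$-Exchange}}
\newcommand{\MSL}{\textsc{Max-Size-$L$-Exchange}}
\newcommand{\MWT}{\textsc{Max-Weight-3-Exchange}}
\newcommand{\MST}{\textsc{Max-Size-3-Exchange}}
\newcommand{\Gap}{\textsc{Gap}-}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\qed}{\hfill$\square$}

\title{Short inapproximability proofs for barter exchanges\\ with cycle length constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clearing a barter exchange means choosing vertex-disjoint cycles of length at most $L$, and of greatest total weight, in a digraph. Luo, Tang, Wu and Zeng used H{\aa}stad's theorem to show that, when $L$ is part of the input, this problem is NP-hard to approximate within $\frac{14}{13}$.

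We give a short proof directly from satisfiability, with no use of the PCP theorem. Our graph has just two arcs of nonzero weight, and an exchange can collect both if and only if the formula is satisfiable. This rules out every factor below $2$, again with $L$ part of the input.

For $L=3$, Luo et al.\ obtain $\frac{434}{433}$ in weighted graphs and $\frac{698}{697}$ in unweighted graphs by two different reductions. Starting from the theorem of Berman and Karpinski behind the first of these, we replace both by one parity argument, which rules out every factor below $\frac{132}{131}$.
\end{abstract}

\section{Introduction}

Kidney exchange is the best known example of a barter market that is cleared by an algorithm~\cite{RSU,ABS}. Each patient joins with a willing but incompatible donor, and the pairs trade kidneys along cycles. The operations on one cycle take place at the same time, so the market imposes a bound $L$ on the length of a cycle.

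This bound is the source of the computational difficulty. Without it, or with $L=2$, clearing is a matching problem. For every fixed $L\ge3$ it is NP-hard~\cite{ABS} and APX-hard~\cite{BMR}; see also~\cite{BC,JTWZ} on its approximability. Luo, Tang, Wu and Zeng~\cite{LTWZ} proved three explicit bounds. Their main theorem gives the factor $\frac{14}{13}$ for weighted graphs with $L$ part of the input. Its proof starts from H{\aa}stad's theorem on linear equations~\cite{Has}, builds weighted gadgets for variables and equations, and shows that any solution can be brought into a normal form without loss. Their other two theorems concern $L=3$.

Much larger factors are known for long cycles, by heavier methods. Chalermsook, Laekhanukit and Nanongkai~\cite[Theorem~1.5]{CLN} combine graph products with the hardness of approximating independent set. They obtain the factor $N^{1/2-\epsilon}$ for packing length-bounded cycles in $N$-node digraphs, where the length bound grows with $N$. Their theorem already implies the factor $\frac{14}{13}$, and our factor $2$ as well. Guruswami and Lee~\cite{GL} obtain $\Omega(k/\log^7k)$ for packing undirected $k$-cycles, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. All of these proofs of explicit bounds begin with a problem that is already hard to approximate. We show that the main theorem of~\cite{LTWZ} needs no such starting point.

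\subsection{Our contribution}

\begin{enumerate}
\item For weighted graphs with $L$ part of the input, we prove NP-hardness of approximation within any factor below $2$ (Theorem~\ref{thm:main}). This contains the theorem of~\cite{LTWZ}, including its gap form. The only outside fact used is that \textsc{Sat} is NP-hard. The proof follows two cycles through the graph, and needs neither a normal form nor a count of satisfied constraints.
\item Subdividing two arcs gives the same factors for unweighted graphs, still with $L$ part of the input (Corollary~\ref{cor:size}).
\item For $L=3$, we prove NP-hardness within any factor below $\frac{132}{131}$, even without weights (Theorem~\ref{thm:three}). This contains both remaining hardness theorems of~\cite{LTWZ} (Corollary~\ref{cor:three}). Here, as in~\cite{LTWZ}, we rely on a gap theorem of Berman and Karpinski~\cite{BK}.
\end{enumerate}

The ideas we use come from elsewhere. Encoding an assignment by a path through a chain of two-way choices is standard in reductions to disjoint paths~\cite{EIS,FHW}. Closest to Section~\ref{sec:main} is the theorem of Eilam-Tzoreff~\cite{ET} that finding two disjoint paths is NP-complete when one of them must be a shortest path. The core of our construction is a reduction of that kind, which we prove in full. Two-path problems are a known source of approximation gaps without PCPs~\cite{LMS,GKRSY}, and path instances have been turned into cycle packing instances before~\cite{KNSVY,CLN}. Testing parity by a perfect matching, as in Section~\ref{sec:three}, goes back to Fisher~\cite{Fis} and underlies Valiant's matchgates~\cite{Val}. Our contribution is to see that these devices suffice for the theorems of~\cite{LTWZ}.

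\section{Preliminary}

\subsection{The kidney exchange problem}

An instance is a loopless digraph $G$ with nonnegative arc weights, together with an integer $L$. An \emph{exchange} is a collection of vertex-disjoint directed cycles, each having at most $L$ arcs. Its weight is the sum of the weights of its arcs. Following~\cite{LTWZ}, we write \MWL{} for the problem of finding an exchange of greatest weight. We write \MSL{} for the case of unit weights, where the weight of an exchange is the number of nodes it covers. In both names $L$ is part of the input, unless it is replaced by a number.

\subsection{Gap problems and inapproximability}

To state gaps, Luo et al.\ divide the optimum by an upper bound that comes with each reduction. We use one upper bound throughout. Let $U(G)$ be the sum, over all nodes, of the largest weight of an arc leaving the node. No exchange weighs more than $U(G)$. In our unweighted graphs every node has an outgoing arc, so there $U(G)$ is the number of nodes.

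For $0<a<b\le1$, the problem \Gap$\mathcal A$-$[a,b]$ asks us to distinguish instances of $\mathcal A$ with optimum at least $b\,U(G)$ from those with optimum less than $a\,U(G)$. If it is NP-hard, then so is approximating $\mathcal A$ within $b/a$. It then stays NP-hard when $[a,b]$ is replaced by a subinterval. Throughout, $\epsilon>0$ is any constant small enough for the interval in question to have positive length.

Section~\ref{sec:main} uses only the NP-hardness of \textsc{Sat}~\cite{Cook}. Section~\ref{sec:three} uses the following theorem, in the form recorded in~\cite[Theorem~1 and Section~3.1]{KS}.

\begin{theorem}[Berman and Karpinski~\cite{BK}]\label{thm:bk}
Fix $0<\epsilon<\frac12$. Consider systems modulo $2$ with $60\nu$ equations of the form $x+y=0$ and $2\nu$ equations of the form $x+y+z=b$, where the variables of an equation are distinct and each variable occurs in exactly three equations. It is NP-hard to distinguish systems in which some assignment violates at most $\epsilon\nu$ equations from systems in which every assignment violates at least $(1-\epsilon)\nu$.
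\end{theorem}

\section{Max-Weight-$L$-Exchange}\label{sec:main}

In this section we prove the main theorem. One cycle will choose a true literal in each clause, and a second cycle will pass through all false literals. The length bound keeps the first cycle on its intended route. The first cycle then occupies every node at which the second could go astray.

\begin{theorem}\label{thm:main}
With $L$ part of the input, it is NP-hard to distinguish instances of \MWL{} with optimum $2$ from instances with optimum at most $1$, even when two arcs have weight $1$, all others have weight $0$, and $U(G)=2$. Hence the problem is NP-hard to approximate within any factor below $2$, and \Gap\MWL-$[\frac{13}{14}+\epsilon,1-\epsilon]$ is NP-hard.
\end{theorem}

\noindent\textbf{Proof.} We reduce from \textsc{Sat}. Let the formula have variables $x_1,\dots,x_n$ and nonempty clauses $C_1,\dots,C_m$, where $n,m\ge1$.

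\step{Construction:} Take nodes $c_0,\dots,c_m$ and $v_0,\dots,v_n$, and an \emph{occurrence node} $(\ell,j)$ for each literal $\ell$ of each clause $C_j$. A \emph{link} is a directed path of $2m+1$ arcs whose interior nodes are new. Add the following.
\begin{itemize}
\item For each occurrence node $(\ell,j)$, the \emph{clause arcs} $c_{j-1}\to(\ell,j)\to c_j$.
\item For each $i$ and each $\ell\in\{x_i,\neg x_i\}$, a path $P_\ell$ made of links, which starts at $v_{i-1}$, visits the occurrence nodes of $\ell$ in any order, and ends at $v_i$.
\item The arc $e=v_n\to v_0$.
\end{itemize}
Let $L$ be the number of nodes built so far, so that $L>2m$. Finally add a path $R$ from $c_m$ to $c_0$ with $L-2m$ arcs and new interior nodes. The arc $e$ and the first arc of $R$ have weight $1$, and all other arcs have weight $0$. The construction takes polynomial time.

\step{Completeness:} Fix a satisfying assignment. Go from $c_0$ to $c_m$ along clause arcs, through a true literal of each clause, and return along $R$. This cycle has length $2m+(L-2m)=L$. The paths $P_\ell$ of the false literals form a second cycle together with $e$. It avoids $R$, so it has at most $L$ nodes. The two cycles are disjoint, and their total weight is $2$.

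\step{Soundness:} Suppose that an exchange contains both weighted arcs. The cycle $A$ through the first arc of $R$ contains all of $R$, so it has at most $2m$ arcs left to get from $c_0$ to $c_m$. This is too few to cross a link, so that part of $A$ consists of clause arcs. Thus $A$ contains every $c_j$ and an occurrence node of every clause, and it does not contain $e$.

The cycle $B$ through $e$ is therefore disjoint from $A$. It avoids every $c_j$, so it uses no clause arc. But a clause arc is the only way to leave a path $P_\ell$ before its end. Hence, for $i=1,\dots,n$ in turn, $B$ runs from $v_{i-1}$ to $v_i$ along the whole of $P_{x_i}$ or the whole of $P_{\neg x_i}$. Make the corresponding literal false. Every occurrence node of a false literal now lies on $B$, so the occurrence nodes on $A$ belong to true literals. Every clause is satisfied.

\step{Inapproximability ratio:} We have $U(G)=2$. The optimum is $U(G)$ if the formula is satisfiable, and at most $\frac12U(G)$ otherwise. The remaining claims follow, since $\frac12<\frac{13}{14}$. \qed

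\medskip
The weights are easily removed.

\begin{corollary}\label{cor:size}
With $L$ part of the input, \Gap\MSL-$[\frac12+\epsilon,1-\epsilon]$ is NP-hard.
\end{corollary}

\noindent\textbf{Proof.} Let the graph above have $N$ nodes, and put $K=\lceil N/\epsilon\rceil$. Subdivide each of its two weighted arcs by $K$ new nodes, give all arcs unit weight, and raise the length bound to $L+K$.

If the formula is satisfiable, the two cycles found above each grow by $K$. They cover at least $2K$ of the $2K+N$ nodes, a fraction of at least $1-\epsilon$. Conversely, an exchange that covers more than $K+N$ nodes traverses both subdivided arcs. Its cycle through $R$ still has at most $2m$ other arcs, so the soundness argument applies and the formula is satisfiable. Finally, $(K+N)/(2K+N)<\frac12+\epsilon$. \qed

\section{Max-Weight-3-Exchange and Max-Size-3-Exchange}\label{sec:three}

We now fix $L=3$. A variable will be a single triangle. An equation will be a gadget whose nodes can otherwise be covered only in pairs, so that a violated equation leaves a node uncovered.

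\begin{theorem}\label{thm:three}
\Gap\MST-$[\frac{131}{132}+\epsilon,1-\epsilon]$ is NP-hard. Hence \MST{} and \MWT{} are NP-hard to approximate within any factor below $\frac{132}{131}$.
\end{theorem}

\noindent\textbf{Proof.} We reduce from the systems of Theorem~\ref{thm:bk}.

\step{Construction:} Each equation gets its own undirected \emph{gadget}, with one \emph{terminal} named after each of its variables:
\begin{center}
\begin{tabular}{|l|l|c|}
\hline
Equation & Gadget & Nodes\\
\hline
$x+y=0$ & the edge $xy$ & 2\\
$x+y+z=1$ & the five-cycle $(x,y,z,p,q)$ & 5\\
$x+y+z=0$ & the five-cycle $(r,y,z,p,q)$ and the edge $xr$ & 6\\
\hline
\end{tabular}
\end{center}
No gadget has a triangle, and the number of nodes of a gadget has the parity of the right-hand side of its equation. Replace every edge by two opposite arcs. For each variable, add a directed triangle on its three terminals, which lie in three different gadgets. The resulting graph has $N$ nodes, where $130\nu\le N\le132\nu$.

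The only cycles of length at most $3$ are the $2$-cycles inside gadgets and the variable triangles. Indeed, such a cycle within one gadget is a $2$-cycle. Any other has two arcs between gadgets. They share a node, so they are consecutive arcs $u\to v\to w$ of one variable triangle. The closing arc $w\to u$ also joins different gadgets, so it is the third arc of that triangle.

\step{Completeness:} Take an assignment that violates at most $\epsilon\nu$ equations, and choose the triangles of the variables with value $1$. In the gadget of a satisfied equation, the remaining nodes have a perfect matching. This is clear for $x+y=0$. For $x+y+z=1$, the five-cycle has lost one terminal or all three, which leaves a path on four nodes or the edge $pq$. For $x+y+z=0$, match $x$ with $r$ if the variable $x$ has value $0$. Whatever the value of $x$, the five-cycle has then lost one or all three of $r,y,z$, as in the previous case. Add these matchings as $2$-cycles. At most $6\epsilon\nu\le\epsilon N$ nodes stay uncovered.

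\step{Soundness:} Given an exchange, give a variable the value $1$ exactly when its triangle is chosen. Suppose that all nodes of a gadget are covered. Those not covered by triangles are paired by $2$-cycles. The number of its variables with value $1$ therefore has the parity of its number of nodes, and its equation is satisfied. So there are at least as many uncovered nodes as violated equations.

\step{Inapproximability ratio:} In the first case of Theorem~\ref{thm:bk}, some exchange covers at least $(1-\epsilon)N$ nodes. In the second, every exchange misses at least $(1-\epsilon)\nu\ge(1-\epsilon)N/132$ nodes, so it covers fewer than $(\frac{131}{132}+\epsilon)N$. \qed

\medskip
The two statements of~\cite{LTWZ} for $L=3$ follow with their original intervals.

\begin{corollary}\label{cor:three}
The problems \Gap\MWT-$[\frac{433}{434}+\epsilon,1-\epsilon]$ and \Gap\MST-$[\frac{697}{700}+\epsilon,\frac{698}{700}-\epsilon]$ are NP-hard.
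\end{corollary}

\noindent\textbf{Proof.} The first claim holds because $\frac{131}{132}<\frac{433}{434}$. For the second, take the disjoint union of $349$ copies of the graph above and one directed cycle on $N$ nodes, which is too long to be used. This multiplies the optimal covered fraction by $\frac{349}{350}=\frac{698}{700}$, and $\frac{698}{700}\cdot\frac{131}{132}<\frac{697}{700}$. \qed

\section{Conclusion and future work}

Two short reductions give all three hardness theorems of~\cite{LTWZ}, with the larger constants shown in Table~\ref{tab:summary}. The one for the main theorem uses nothing beyond the NP-hardness of \textsc{Sat}.

\begin{table}[ht]
\centering
\caption{Hardness factors. Every factor below the entry in the third column is NP-hard to achieve. In the first row $L$ is part of the input.}\label{tab:summary}
\medskip
\begin{tabular}{|l|c|c|c|}
\hline
Problem & Luo et al. & This paper & Reduction from\\
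\hline
\MWL & $14/13$ & $2$ & \textsc{Sat}\\
\MWT & $434/433$ & $132/131$ & Theorem~\ref{thm:bk}\\
\MST & $698/697$ & $132/131$ & Theorem~\ref{thm:bk}\\
\hline
\end{tabular}
\end{table}

We have chosen the constructions for simplicity and do not claim that the constants are the best available. For $L=3$, the case that matters most in practice, at least $120\nu$ of our at most $132\nu$ nodes serve only to enforce equalities between variables. A cheaper way to enforce them would give a larger factor.

\begin{thebibliography}{99}

\bibitem{ABS} D.~J. Abraham, A.~Blum and T.~Sandholm. Clearing algorithms for barter exchange markets: enabling nationwide kidney exchanges. In \emph{Proc.\ ACM EC}, 2007.

\bibitem{BK} P.~Berman and M.~Karpinski. On some tighter inapproximability results. In \emph{Proc.\ ICALP}, 1999.

\bibitem{BC} P.~Bir\'o and K.~Cechl\'arov\'a. Inapproximability of the kidney exchange problem. \emph{Information Processing Letters}, 101, 2007.

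\bibitem{BMR} P.~Bir\'o, D.~F. Manlove and R.~Rizzi. Maximum weight cycle packing in directed graphs, with application to kidney exchange programs. \emph{Discrete Mathematics, Algorithms and Applications}, 1, 2009.

\bibitem{CLN} P.~Chalermsook, B.~Laekhanukit and D.~Nanongkai. Pre-reduction graph products: hardnesses of properly learning DFAs and approximating EDP on DAGs. In \emph{Proc.\ FOCS}, 2014. arXiv:1408.0828.

\bibitem{Cook} S.~A. Cook. The complexity of theorem-proving procedures. In \emph{Proc.\ STOC}, 1971.

\bibitem{ET} T.~Eilam-Tzoreff. The disjoint shortest paths problem. \emph{Discrete Applied Mathematics}, 85, 1998.

\bibitem{EIS} S.~Even, A.~Itai and A.~Shamir. On the complexity of timetable and multicommodity flow problems. \emph{SIAM Journal on Computing}, 5, 1976.

\bibitem{Fis} M.~E. Fisher. On the dimer solution of planar Ising models. \emph{Journal of Mathematical Physics}, 7, 1966.

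\bibitem{FHW} S.~Fortune, J.~Hopcroft and J.~Wyllie. The directed subgraph homeomorphism problem. \emph{Theoretical Computer Science}, 10, 1980.

\bibitem{GKRSY} V.~Guruswami, S.~Khanna, R.~Rajaraman, B.~Shepherd and M.~Yannakakis. Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems. \emph{Journal of Computer and System Sciences}, 67, 2003.

\bibitem{GL} V.~Guruswami and E.~Lee. Inapproximability of $H$-transversal/packing. In \emph{Proc.\ APPROX}, 2015. arXiv:1506.06302.

\bibitem{Has} J.~H{\aa}stad. Some optimal inapproximability results. \emph{Journal of the ACM}, 48, 2001.

\bibitem{JTWZ} Z.~Jia, P.~Tang, R.~Wang and H.~Zhang. Efficient near-optimal algorithms for barter exchange. In \emph{Proc.\ AAMAS}, 2017.

\bibitem{KS} M.~Karpinski and R.~Schmied. On approximation lower bounds for TSP with bounded metrics. arXiv:1201.5821, 2012.

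\bibitem{KNSVY} M.~Krivelevich, Z.~Nutov, M.~R. Salavatipour, J.~Verstraete and R.~Yuster. Approximation algorithms and hardness results for cycle packing problems. \emph{ACM Transactions on Algorithms}, 3, 2007.

\bibitem{LMS} C.-L. Li, S.~T. McCormick and D.~Simchi-Levi. The complexity of finding two disjoint paths with min-max objective function. \emph{Discrete Applied Mathematics}, 26, 1990.

\bibitem{LTWZ} S.~Luo, P.~Tang, C.~Wu and J.~Zeng. Approximation of barter exchanges with cycle length constraints. arXiv:1605.08863, 2016.

\bibitem{RSU} A.~E. Roth, T.~S\"onmez and M.~U. \"Unver. Kidney exchange. \emph{Quarterly Journal of Economics}, 119, 2004.

\bibitem{Val} L.~G. Valiant. Holographic algorithms. \emph{SIAM Journal on Computing}, 37, 2008.

\end{thebibliography}

\end{document}
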